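\documentclass[12pt]{amsart}
\usepackage{geometry,enumitem,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spt}{spt}

\title[Minimal Time Transport]{Minimal Time Transport: Smoothness near Almost Every Noncritical Point of the Barrier and Failure of Partial Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider transport between smooth positive densities in which the arrival time of the last particle is minimized. The controlled dynamics are those of a complete, smooth, strongly convex Finsler metric. We prove that every $\infty$-cyclically monotone plan is given by a $C^\infty$ diffeomorphism near almost every point where the end time has nonzero differential. There, the level sets of the end time move classically by a parabolic Monge-Amp\`ere equation. The restriction to noncritical points is necessary. For the Euclidean distance in every dimension $n\ge2$, we construct such a plan, between the uniform measures on a cube and on a bounded open set, whose discontinuities accumulate on a set of nearly full measure. The partial regularity theorems of Figalli-Kim and De Philippis-Figalli therefore do not extend to $\infty$-cyclically monotone plans.
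\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In order to bring mass transport closer to optimal control, Ghoussoub, Kim and Palmer \cite{GKP} allowed each particle to choose both a control and its own end time. They studied the costs
\[
\inf_{\tau,A(\cdot)}\Big\{\int_0^\tau K\big(t,\gamma(t),A(t)\big)dt;\ \dot\gamma=f(\gamma,A),\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}.
\]
When $K$ is strictly monotone in time, they found conditions under which the particles stop on a semicontinuous barrier $t=s(y)$, the free boundary of a Hamilton-Jacobi-Bellman inequality.

Let $c(x,y)$ be the minimal time needed to steer $x$ to $y$. The running cost $K=pt^{p-1}$ gives the cost $c^p$, and as $p\to\infty$ one reaches the minimal time problem for the whole ensemble,
\begin{equation}\label{eqn:primal}
\min_{\pi\in\Pi(\mu,\nu)}\ \max_{(x,y)\in\spt\pi}c(x,y).
\end{equation}
Here $\Pi(\mu,\nu)$ denotes the plans with marginals $\mu$ and $\nu$. For $c(x,y)=|y-x|$, the value is the distance $W_\infty(\mu,\nu)$.

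Problem \eqref{eqn:primal} constrains only the slowest particles, so most of its minimizers have no structure. Champion, De Pascale and Juutinen \cite{CDJ} identified the relevant ones. A set $\Gamma$ is \emph{$\infty$-cyclically monotone} if
\begin{equation}\label{eqn:ICM}
\max_{1\le i\le k}c(x_i,y_i)\le\max_{1\le i\le k}c(x_i,y_{i+1})\quad\hbox{whenever }(x_i,y_i)\in\Gamma,\ y_{k+1}=y_1.
\end{equation}
We call a plan \emph{time-optimal} if its support has this property. Every weak limit, as $p\to\infty$, of optimal plans for $c^p$ is time-optimal and solves \eqref{eqn:primal}; see \cite{CDJ,Jy}. For absolutely continuous $\mu$ and various classes of costs, time-optimal plans are induced by maps \cite{CDJ,Jy,BDK}. Duality is studied in \cite{BBJ,DL}.

In this paper we ask how regular these maps and their barriers are. For the quadratic cost, Figalli and Kim \cite{FK} proved that optimal maps between smooth positive densities on arbitrary bounded open sets are smooth outside closed null sets. De Philippis and Figalli \cite{DF} extended this to general nondegenerate costs. For \eqref{eqn:primal}, the answer turns out to be governed by the barrier
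\[
s(y)=\max\{c(x,y);\ (x,y)\in\spt\pi\}.
\]
Assume that $c$ is the distance of a complete, smooth, strongly convex Finsler metric in dimension $n\ge2$, and that $\mu,\nu$ have smooth positive densities $\rho_0,\rho_1$ on relatively compact open sets. Our results are the following.
\begin{enumerate}
\item Every time-optimal plan is given by a $C^\infty$ diffeomorphism near almost every point at which $ds\ne0$ (Theorem \ref{thm:smooth}). In the Euclidean case, the inverse map there is $x=y-\epsilon s\nabla s/|\nabla s|$ with $\epsilon=\pm1$, and
\begin{equation}\label{eqn:flow}
\big(1-\epsilon|\nabla s|\big)\prod_{i=1}^{n-1}\big(1-\epsilon s\kappa_i\big)=\frac{\rho_1(y)}{\rho_0(x)},
\end{equation}
where the $\kappa_i$ are the principal curvatures of the level sets of $s$.
\item On the critical set $\{ds=0\}$, even partial continuity fails (Theorem \ref{thm:counter}). For every $\eps>0$ there is a Euclidean time-optimal map, from the uniform measure on the unit cube to the uniform measure on a bounded open set, that is continuous on no open set of measure greater than $\eps$.
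\end{enumerate}
The main ingredients are:
\begin{itemize}
\item A dual function $\Sigma$ defined by bottleneck chains. It touches $s$ from above, and its level sets are semiconvex graphs that depend monotonically on time.
\item A small perturbation theorem in the spirit of Savin \cite{Sa} and Wang \cite{Wa}. Their results do not apply directly, because our graphs may jump in time and one viscosity inequality is available only at special contact points.
\item A rigidity property of continuous time-optimal maps in a strip: the minimum of the end time over a cross-section does not depend on the cross-section. It forces a compactly supported perturbation of the density to create discontinuities arbitrarily far away.
\end{itemize}

Several of the tools have precedents. The function $\Sigma$ is a min-max version of Rockafellar's potential \cite{Ro}, and related chains occur in \cite{CDJ,BDK}. Transport maps governed by a curvature flow were introduced, for a different problem, by Bogachev and Kolesnikov \cite{BK}; see also \cite{Ko} for the role of convex-monotone functions there. The scheme of almost everywhere second differentiability followed by $\eps$-regularity is that of \cite{DF}.

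Section \ref{sec:primal} treats first order properties of the end times. Sections \ref{sec:dual} and \ref{sec:MA} construct $\Sigma$ and derive its equation, and Section \ref{sec:smooth} proves smoothness. Section \ref{sec:examples} contains the counterexample, and Section \ref{sec:flows} discusses \eqref{eqn:flow}.

\section{The minimal time problem and its end times}\label{sec:primal}

We work under the following hypotheses.
\begin{enumerate}[label=\textbf{H\arabic*}]\setcounter{enumi}{-1}
\item\label{H0} The state space $M$ is a connected smooth manifold without boundary, of dimension $n\ge2$. Each velocity set $f(x,\mathbb A)\subset T_xM$ is a convex body with $0$ in its interior. Its boundary is smooth, has positive definite second fundamental form, and depends smoothly on $x$.
\item\label{H1} The sets $\{c(x,\cdot)\le t\}$ and $\{c(\cdot,x)\le t\}$ are compact.
\item\label{H2} The probability measures $\mu,\nu$ are concentrated on relatively compact open sets $\Omega_0,\Omega_1$, on which they have smooth positive densities $\rho_0,\rho_1$.
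\end{enumerate}
Local computations are made in charts. The hypotheses are invariant under \emph{time reversal}, which replaces $f$ by $-f$ and exchanges $x$ with $y$.

By \ref{H0} and \ref{H1}, $c$ is a complete Finsler distance, and it is locally Lipschitz. A minimizing trajectory from $x$ to $y\ne x$ has an initial costate $p_0$ and a final costate $p_1$, normalized by $\max_A p\cdot f=1$. It is determined by $y$, $p_1$ and its duration. We use two standard facts \cite[Chapters 6--8]{BCS}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $(x',y')$ near $(x,y)$, with constants locally uniform off the diagonal,
\[
c(x',y')\le c(x,y)+p_1\cdot(y'-y)-p_0\cdot(x'-x)+C\big(|x'-x|^2+|y'-y|^2\big).
\]
\item\label{F2} If a minimizer from $x_0$ to $y_0\neq x_0$ remains minimizing beyond $y_0$, then $c$ is smooth near $(x_0,y_0)$. Moreover, the map sending $x$ to the pair formed by $c(x,y_0)$ and the direction of $d_yc(x,y_0)$ is a local diffeomorphism at $x_0$.
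\end{enumerate}
If the minimizer from $x_0$ to $y_0\ne x_0$ is unique, with costates $p_0,p_1$, then the minimizers of nearby pairs converge to it. Applying \ref{F1} in both directions gives
\begin{equation}\label{eqn:strict}
c(x',y')-c(x,y)=p_1\cdot(y'-y)-p_0\cdot(x'-x)+o\big(|x'-x|+|y'-y|\big)
\end{equation}
as both pairs tend to $(x_0,y_0)$.

Fix a time-optimal plan $\pi$, and let $\Gamma$ be its compact support. We call $x$ and $y$ \emph{partners} if $(x,y)\in\Gamma$. Every point of $\Omega_0$ or $\Omega_1$ has a partner. Let $\mathcal G$ be the set of minimizers joining partners, and put $\tau(x)=\max\{c(x,y);\ (x,y)\in\Gamma\}$.

The first lemma is a variant of the cone argument of \cite{CDJ}. It holds for any compact set satisfying \eqref{eqn:ICM}.

\begin{lemma}\label{lem:single}
Almost every point of $M$ is the final point of at most one element of $\mathcal G$, and the initial point of at most one.
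\end{lemma}

\begin{proof}
Let $\gamma_1\ne\gamma_2$ in $\mathcal G$ have a common final point, and durations $\ell_1\ge\ell_2$. Choose a vector $e$ with $p_1(\gamma_1)\cdot e<0$. If $\ell_1=\ell_2$, the two final costates are not positively proportional, so we may also require $p_1(\gamma_2)\cdot e>0$.

Consider two such pairs close to $(\gamma_1,\gamma_2)$, one joining $x_1',x_2'$ to $y'$ and the other joining $x_1'',x_2''$ to $y''\ne y'$. Suppose $y''-y'$ lies in a narrow cone around $e$. By \ref{F1}, $c(x_1',y'')<c(x_1',y')$. If $\ell_1=\ell_2$, then likewise $c(x_2'',y')<c(x_2'',y'')$. If $\ell_1>\ell_2$, then $c(x_2'',y')<c(x_1',y')$ by continuity. In both cases $(x_1',y')$ and $(x_2'',y'')$ violate \eqref{eqn:ICM}.

The final points of the pairs near $(\gamma_1,\gamma_2)$ therefore lie on a Lipschitz hypersurface, and countably many such neighborhoods cover all pairs. Time reversal gives the second statement.
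\end{proof}

Thus $\pi$ is induced by a map $T$ that is invertible almost everywhere. We call $z_0=(x_0,y_0)\in\Gamma\cap(\Omega_0\times\Omega_1)$ \emph{simple} if $x_0\ne y_0$, only one element of $\mathcal G$ starts at $x_0$, and only one ends at $y_0$. Off the diagonal, $\pi$-almost every pair is simple. At a simple pair \eqref{eqn:strict} holds. By compactness, a pair $(x,y)\in\Gamma$ then tends to $z_0$ as soon as $x\to x_0$ or $y\to y_0$. We write $\lambda_0=c(x_0,y_0)$.

\begin{lemma}\label{lem:diff}
The functions $s$ and $\tau$ are differentiable almost everywhere in $\Omega_1$ and $\Omega_0$, respectively, and $ds=0$ almost everywhere on $\{s=0\}$.
\end{lemma}

\begin{proof}
Let $z_0$ be simple, and take coordinates $y=(\xi,h)\in\R^{n-1}\times\R$ with $p_1=dh$. Let $(x,y),(x',y')\in\Gamma$ be near $z_0$, with $y\ne y'$ and $|\xi-\xi'|\le h-h'$. By \eqref{eqn:strict}, $c(x,y')<c(x,y)$. Hence \eqref{eqn:ICM} gives
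\[
c(x,y)\le c(x',y)\le c(x',y')+2(h-h').
\]
So near $y_0$, the function $2h-s$ is monotone for the order defined by a convex cone with nonempty interior. Such functions are differentiable almost everywhere \cite{CC}. This covers almost all of $\{s>0\}$.

Now let $y_0\in\{s=0\}$ be a density point of that set. By upper semicontinuity, $s(y)\to0$ as $y\to y_0$. Suppose $(x,y)\in\Gamma$ and $c(x,y)=s(y)>0$. By \eqref{eqn:ICM}, no zero $a$ of $s$ satisfies $\max\{c(x,a),c(a,y)\}<s(y)$. Hence $\{s=0\}$ misses a ball of radius comparable to $s(y)$ around the midpoint of a minimizer from $x$ to $y$. This forces $s(y)=o(|y-y_0|)$. The statement for $\tau$ follows by time reversal.
\end{proof}

A simple pair is \emph{good} if $s$ is differentiable at $y_0$ and $\tau$ at $x_0$. A good pair is \emph{forward} if some vector $e$ satisfies $p_1\cdot e<0$ and $ds(y_0)\cdot e<0$. It is \emph{backward} if some $e$ satisfies $p_0\cdot e>0$ and $d\tau(x_0)\cdot e<0$. Time reversal exchanges the two notions.

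\begin{lemma}\label{lem:types}
A good pair with $ds(y_0)\ne0$ is forward or backward.
\end{lemma}

\begin{proof}
If it is not forward, then $ds(y_0)=-ap_1$ with $a>0$. Choose $e,e'$ with $p_1\cdot e=1$ and $p_0\cdot e'=2$. Let $y_r=y_0+re$ and $z_r=(x_r,y_r)\in\Gamma$. Fix $r_1>0$ so small that $c(z_r)\le\lambda_0-ar/2$ for $0<r\le r_1$, and $c(x_{r_1},y_0)<\lambda_0$.

For small $t>0$, let $\hat x=x_0+te'$, and let $\hat y$ be a partner with $c(\hat x,\hat y)=\tau(\hat x)$. Apply \eqref{eqn:ICM} to the cycle formed by $(\hat x,\hat y)$ followed by the pairs $z_r$, with $r$ running through a partition of $[t,r_1]$. The terms on the right-hand side are as follows.
\begin{itemize}
\item The first is $c(\hat x,y_t)=\lambda_0-t+o(t)$.
\item The intermediate ones are at most $\lambda_0-at/3$ if the partition is fine enough.
\item The last is $c(x_{r_1},\hat y)$, which tends to $c(x_{r_1},y_0)<\lambda_0$ as $t\to0$.
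\end{itemize}
Therefore $d\tau(x_0)\cdot e'<0$.
\end{proof}

\section{A dual function \`a la Rockafellar}\label{sec:dual}

Given a base point $z_*=(x_*,y_*)\in\Gamma$, define
\[
\Sigma(y)=\inf\ \max\big\{c(x^0,y^1),\dots,c(x^{k-1},y^k),c(x^k,y)\big\},
\]
where the infimum is over $k\ge0$ and chains $(x^i,y^i)\in\Gamma$ with $(x^0,y^0)=z_*$. This function is locally Lipschitz, and by its definition
\begin{equation}\label{eqn:union}
\{\Sigma<\lambda\}=\bigcup_{x\in A_\lambda}\{c(x,\cdot)<\lambda\},
\end{equation}
where $A_\lambda$ consists of $x_*$ and of all $x$ with a partner in $\{\Sigma<\lambda\}$. Closing a chain into a cycle and applying \eqref{eqn:ICM} gives
\begin{equation}\label{eqn:above}
(x,y)\in\Gamma,\quad c(x,y_*)<c(x,y)\quad\Longrightarrow\quad c(x,y)\le\Sigma(y).
\end{equation}

We shall describe the level sets of $\Sigma$ as graphs. We write $y=(\xi,h)\in\R^d\times\R$ with $d=n-1$, and $\zeta=(\xi,\lambda)$. The symbol $D$ denotes differentiation in $\xi$.

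\begin{proposition}\label{prop:fronts}
For $\pi$-almost every forward pair $z_0$, there are a base point with $\Sigma(y_0)=\lambda_0$, coordinates near $y_0=(\xi_0,h_0)$, and functions $b(x;\xi,\lambda)$ and $v(\xi,\lambda)$, such that the following hold for $(x,y,\lambda)$ near $(x_0,y_0,\lambda_0)$.
\begin{enumerate}
\item We have $c(x,y)<\lambda$ if and only if $h<b(x;\xi,\lambda)$. The functions $c$ and $b$ are smooth, $b_\lambda>0$, and $J:=|\det\partial_x(b,Db)|\ne0$.
\item We have $\Sigma(y)<\lambda$ if and only if $h<v(\xi,\lambda)$. The function $v$ is lower semicontinuous and uniformly Lipschitz in $\xi$, and $v-\lambda/2$ is nondecreasing in $\lambda$.
\item If $(x,y)\in\Gamma$, then
\begin{equation}\label{eqn:partners}
\begin{gathered}
v(\xi,\Sigma(y))\le h\le b(x;\xi,\Sigma(y)),\\
b(x;\cdot,\lambda)\le v(\cdot,\lambda)\quad\hbox{for }\lambda>\Sigma(y).
\end{gathered}
\end{equation}
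\item At $\zeta_0=(\xi_0,\lambda_0)$ there is an expansion
\begin{equation}\label{eqn:expansion}
v(\xi_0+\eta,\lambda_0+\theta)=h_0+q_0\cdot\eta+V_0\theta+\tfrac12X_0\eta\cdot\eta+o(|\eta|^2+|\theta|),
\end{equation}
with $q_0=Db(x_0;\zeta_0)$ and $X_0\ge D^2b(x_0;\zeta_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the base point.} Let $E(z_*)$ be the set of good pairs $z_0$ such that $c(x_0,y_*)<\lambda_0=\Sigma(y_0)$ and $\Sigma$ has a nonzero differential at $y_0$. We claim that these sets cover almost all forward pairs, as $z_*$ ranges over a countable dense subset of $\Gamma$.

Given a forward pair and its vector $e$, choose $z_*$ with $y_*-y_0$ small and in a narrow cone around $e$. Then $c(x_0,y_*)<\lambda_0$, so $\Sigma\ge s$ near $y_0$ by \eqref{eqn:above}. Also $s\le\lambda_0$ on the segment from $y_*$ to $y_0$. Chains along finer and finer partitions of this segment give $\Sigma(y_0)\le\lambda_0$. So $\Sigma$ touches $s$ from above at $y_0$, and $d\Sigma(y_0)=ds(y_0)\ne0$ whenever $\Sigma$ is differentiable there. Rademacher's theorem proves the claim.

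We now fix $z_*$ and write $E=E(z_*)$. It suffices to show that each pair of $E$ has a neighborhood in which the conclusions hold at almost every pair of $E$.

\emph{Step 2: localization.} Let $z_0\in E$. Suppose that $\bar x$ satisfies
\[
c(\bar x,y_0)\le\lambda_0\quad\hbox{and}\quad\{c(\bar x,\cdot)<\lambda_0\}\subset\{\Sigma\le\lambda_0\}.
\]
Since $y_0$ is not a local maximum of $\Sigma$, we have $c(\bar x,y_0)=\lambda_0$. By \ref{F1}, every minimizer from $\bar x$ to $y_0$ has final costate positively proportional to $d\Sigma(y_0)$. This determines $\bar x$. By \eqref{eqn:union}, the point $x_0$ has both properties. Hence $\bar x=x_0$, and $d\Sigma(y_0)$ is a positive multiple of $p_1$.

By compactness it follows that, for $(y,\lambda)$ near $(y_0,\lambda_0)$, every $x\in A_\lambda$ with $c(x,y)<\lambda$ is near $x_0$.

\emph{Step 3: the graphs.} Take coordinates with $p_1=dh$, and a small neighborhood $U$ of $x_0$. By \eqref{eqn:strict}, for $x\in U$ the set $\{c(x,\cdot)<\lambda\}$ is locally the subgraph of a Lipschitz function $b(x;\cdot,\lambda)$, with $b-\lambda/2$ nondecreasing in $\lambda$. By \ref{F1}, $b$ is uniformly semiconvex in $\xi$. Put
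\[
v(\xi,\lambda)=\sup\{b(x;\xi,\lambda);\ x\in A_\lambda\cap U\}.
\]
Step 2 and \eqref{eqn:union} give the equivalence in (2). Since $\partial_h\Sigma(y_0)>0$, the function $v$ is finite near $\zeta_0$ and tends to $h_0$ there. It is lower semicontinuous because each set $\{\lambda;\ x\in A_\lambda\}$ is open. The other properties in (2), and semiconvexity in $\xi$, are inherited from $b$. Property (3) follows from (2), \eqref{eqn:above} and the definition of $v$.

Krylov's theorem \cite[Appendix 2, Theorem 1]{Kr} states that a function convex in $\xi$ and monotone in $\lambda$ has an expansion of the form \eqref{eqn:expansion} at almost every point. It applies to $v+C|\xi|^2$. At every pair of $E$ near $z_0$, Step 2 gives $\partial_h\Sigma>0$, and hence $h=v(\xi,\Sigma(y))$. The area formula for $y\mapsto(\xi,\Sigma(y))$ shows that $v$ has such an expansion at $(\xi,\Sigma(y))$ for almost every one of these pairs. From now on $z_0$ denotes a pair where it does.

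\emph{Step 4: $y_0$ is not a cut point.} Letting $\lambda\downarrow\lambda_0$ in \eqref{eqn:partners}, we get
\begin{equation}\label{eqn:outer}
b(x_0;\xi_0+\eta,\lambda_0)\le h_0+q_0\cdot\eta+\tfrac12X_0\eta\cdot\eta+o(|\eta|^2),
\end{equation}
with equality at $\eta=0$. So near $y_0$, the set $\{c(x_0,\cdot)<\lambda_0\}$ lies below a paraboloid through $y_0$. By \ref{F1}, this paraboloid is tangent to $\ker p_1$.

Prolong the minimizer, as a geodesic, by a short time $r$ to a point $y_r$. The set $\{c(\cdot,y_r)\le r\}$ is tangent to $\ker p_1$ at $y_0$ from above. It is convex in the chart, with principal curvatures of order $1/r$. For small $r$ it therefore misses $\{c(x_0,\cdot)<\lambda_0\}$, which means that $c(x_0,y_r)=\lambda_0+r$. Now \ref{F2} gives (1), and \eqref{eqn:outer} gives the rest of (4).
\end{proof}

\section{A parabolic Monge-Amp\`ere formulation}\label{sec:MA}

Fix a pair as in Proposition \ref{prop:fronts}. For $(\zeta,h,q)$ near $(\zeta_0,h_0,q_0)$, let $\mathcal X(\zeta,h,q)$ be the unique $x$ near $x_0$ with $b(x;\zeta)=h$ and $Db(x;\zeta)=q$. Given $\phi(\zeta)$ with $\phi,D\phi\in C^1$, put
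\[
\Phi_\phi(\zeta)=(\xi,\phi(\zeta)),\qquad S_\phi(\zeta)=\mathcal X(\zeta,\phi,D\phi).
\]
Differentiating $b(S_\phi;\zeta)=\phi$ and $Db(S_\phi;\zeta)=D\phi$ gives a block triangular system. The Jacobians of $\Phi_\phi$ and $S_\phi$ are thus, in absolute value,
\begin{equation}\label{eqn:jac}
|\phi_\lambda|\qquad\hbox{and}\qquad J^{-1}|\phi_\lambda-b_\lambda|\,|\det(D^2\phi-D^2b)|.
\end{equation}
Conservation of mass therefore suggests the equation
\begin{equation}\label{eqn:MA}
\rho_0\,(v_\lambda-b_\lambda)\det(D^2v-D^2b)=\rho_1J\,v_\lambda.
\end{equation}
Here $\rho_0$, $J$ and the derivatives of $b$ are evaluated at $x=S_v(\zeta)$, and $\rho_1$ at $\Phi_v(\zeta)$.

Let $v_*$ and $v^*$ denote the lower and upper semicontinuous envelopes. We call $(q,V,X)$ a \emph{lower jet} of $v$ at $\zeta$ if
\[
v_*(\xi+\eta,\lambda+\theta)\ge v_*(\zeta)+q\cdot\eta+V\theta+\tfrac12X\eta\cdot\eta-o(|\eta|^2+|\theta|).
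\]
Upper jets are defined symmetrically, using $v^*$. The coefficients of \eqref{eqn:MA} at a jet are computed from $q$ and the value of the relevant envelope. Since $v-\lambda/2$ is nondecreasing, all jets of $v$ have $V\ge1/2$.

As usual, after an arbitrarily small change of $X$, a jet is realized by a function $\phi$ that touches the envelope strictly. We can take $\phi$ to be a quadratic polynomial in $\xi$ plus a $C^1$ function of $\lambda$. We make this change tacitly and let it tend to zero at the end of each proof.

\begin{lemma}\label{lem:sub}
If $(q,V,X)$ is an upper jet at $\zeta$, and $(\zeta,q)$ is near $(\zeta_0,q_0)$, then
\[
\rho_0\,(V-b_\lambda)_+\,|\det(X-D^2b)|\ge\rho_1JV.
\]
\end{lemma}

\begin{proof}
Let $\phi$ touch $v^*$ strictly from above at $\zeta$, on a small closed box $O$ centered at $\zeta$. Put $\phi_\eps=\phi-\eps$ and
\[
W_\eps=O\cap\{\phi_\eps<v\},\qquad W'_\eps=O\cap\{\phi_\eps\le v\}.
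\]
These sets shrink to $\zeta$ as $\eps\downarrow0$, and $W_\eps$ is then open and nonempty. They have equal measure for all but countably many $\eps$.

Let $\zeta'=(\xi',\lambda')\in W_\eps$, and let $x$ be a partner of $y=\Phi_{\phi_\eps}(\zeta')$. Then $\Sigma(y)<\lambda'$. By \eqref{eqn:partners}, we have $b(x;\zeta')>\phi_\eps(\zeta')$, and $b(x;\cdot)\le v$ at all levels $\ge\lambda'$. The points of $O$ at such levels where $b(x;\cdot)\ge\phi_\eps$ thus form a nonempty compact subset of $W'_\eps$, which is interior to $O$. At a point of this subset with the largest level,
\[
b=\phi_\eps,\qquad Db=D\phi,\qquad b_\lambda\le\phi_\lambda.
\]
So $x$ is the image of that point under $S_{\phi_\eps}$. We have shown that
\[
\nu\big(\Phi_{\phi_\eps}(W_\eps)\big)\le\mu\big(S_{\phi_\eps}(W'_\eps\cap\{\phi_\lambda\ge b_\lambda\})\big).
\]
The map $\Phi_{\phi_\eps}$ is injective, since $\phi_\lambda>0$. Apply the area formula with \eqref{eqn:jac}, divide by $|W_\eps|$, and let $\eps\to0$.
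\end{proof}

Applied to \eqref{eqn:expansion}, the lemma gives $V_0>b_\lambda$ and $X_0>D^2b$ at $(x_0,\zeta_0)$. Fix $\delta>0$ such that
\begin{equation}\label{eqn:gap}
b_\lambda<V_0-2\delta,\qquad D^2b<X_0-4\delta I\qquad\hbox{near }(x_0,\zeta_0).
\end{equation}
The opposite inequality is more delicate, because $x$ may have a second partner through which mass escapes. We exclude this by a nonlocal condition.

\begin{lemma}\label{lem:super}
For each small box $N$ centered at $\zeta_0$, the following holds when $(\zeta,q)$ is close enough to $(\zeta_0,q_0)$. Let $(q,V,X)$ be a lower jet at $\zeta$ with $|X-X_0|\le\delta$ and $V\ge V_0-\delta$. Suppose that
\begin{equation}\label{eqn:nonlocal}
v(\xi+\eta,\lambda+\theta)\ge v(\zeta)+q\cdot\eta+V_0\theta+\tfrac12X_0\eta\cdot\eta-\delta(|\eta|^2+\theta)
\end{equation}
at all points of $N$ with $\theta\ge0$. Then
\[
\rho_0\,(V-b_\lambda)\det(X-D^2b)\le\rho_1JV.
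\]
\end{lemma}

\begin{proof}
Put $x=\mathcal X(\zeta,v(\zeta),q)$. For a point $\hat y=(\hat\xi,\hat h)$, write $\hat\lambda=\Sigma(\hat y)$ and $\hat\zeta=(\hat\xi,\hat\lambda)$. Since $z_0$ is simple, we may assume that every partner $\hat y$ of $x$ has $\hat\zeta\in N$. We claim that
\begin{equation}\label{eqn:unique}
(x,\hat y)\in\Gamma,\quad\hat\lambda\ge\lambda\quad\Longrightarrow\quad\hat\zeta=\zeta.
\end{equation}
Indeed, write $\hat\zeta=\zeta+(\eta,\theta)$. By \eqref{eqn:partners} and \eqref{eqn:gap},
\[
v(\hat\zeta)\le b(x;\hat\zeta)\le v(\zeta)+q\cdot\eta+V_0\theta+\tfrac12X_0\eta\cdot\eta-2\delta(|\eta|^2+\theta).
\]
Comparison with \eqref{eqn:nonlocal} gives $\eta=0$ and $\theta=0$.

Let $\phi$ touch $v$ strictly from below at $\zeta$, on a closed box $O$ centered at $\zeta$, and put $\phi_\eps=\phi+\eps$. By \eqref{eqn:jac} and \eqref{eqn:gap}, we can take $O$ so small that the following hold on it: $\phi_\lambda\ge1/4$; the map $S_{\phi_\eps}$ is injective for small $\eps$; and for $x'$ near $x$, the function $\phi-b(x';\cdot)$ is convex in $\xi$ and increasing in $\lambda$. Put
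\[
W_\eps=O\cap\{v<\phi_\eps\},\qquad W_\eps'=O\cap\{v\le\phi_\eps\}.
\]
These sets shrink to $\zeta$. They have positive measure, since $v$ is Lipschitz in $\xi$ and nondecreasing in $\lambda$.

Let $\zeta'=(\xi',\lambda')\in W_\eps$, and let $\hat y$ be a partner of $x'=S_{\phi_\eps}(\zeta')$. Since $b(x';\zeta')>v(\zeta')$, \eqref{eqn:partners} gives $\hat\lambda\ge\lambda'$. By \eqref{eqn:unique} and compactness, $\hat\zeta\to\zeta$ uniformly as $\eps\to0$. The function $\phi_\eps-b(x';\cdot)$ vanishes at $\zeta'$ together with its $\xi$-gradient, so it is nonnegative at $\hat\zeta$. Hence
\[
\phi(\hat\zeta)\le v(\hat\zeta)\le\hat h\le b(x';\hat\zeta)\le\phi_\eps(\hat\zeta).
\]
It follows that $\hat h=\phi_\eps(\hat\xi,\lambda'')$ for some $\lambda''\in[\hat\lambda-4\eps,\hat\lambda]$. By monotonicity, $v(\hat\xi,\lambda'')\le\hat h$, so $\hat y\in\Phi_{\phi_\eps}(W'_\eps)$. Therefore
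\[
\mu\big(S_{\phi_\eps}(W_\eps)\big)\le\nu\big(\Phi_{\phi_\eps}(W'_\eps)\big),
\]
and we conclude as in Lemma \ref{lem:sub}.
\end{proof}

For small $N$, both lemmas apply to \eqref{eqn:expansion}, so that this jet solves \eqref{eqn:MA}. Put $R=\rho_0J^{-1}\det(X-D^2b)$. Then $R>\rho_1$ at this jet, and near it \eqref{eqn:MA} reads
\begin{equation}\label{eqn:solved}
v_\lambda=\mathcal V(D^2v,Dv,v,\zeta),\qquad\mathcal V:=\frac{R\,b_\lambda}{R-\rho_1}.
\end{equation}
The function $\mathcal V$ is smooth and $\partial_X\mathcal V$ is negative definite. The equation is thus parabolic in the direction of decreasing $\lambda$. For $X$ near $X_0$, the conclusion of Lemma \ref{lem:sub} is $V\ge\mathcal V$, and that of Lemma \ref{lem:super} is $V\le\mathcal V$.

\section{When the barrier is smooth}\label{sec:smooth}

We first prove a small perturbation theorem under the restricted inequalities just obtained. Until the proof of Theorem \ref{thm:smooth}, we write $\zeta=(\xi,t)\in\R^d\times\R$ and
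\[
\|\zeta\|^2=|\xi|^2+|t|,\qquad Q_r(\bar\zeta)=\{|\xi-\bar\xi|\le r,\ |t-\bar t|\le r^2\},\qquad Q_r=Q_r(0).
\]
Jets are denoted by $(q,\sigma,X)$, with $\sigma$ the time derivative. A lower jet of $w$ at $\zeta$ is \emph{$\Lambda$-supported on $N$} if $|X|\le\Lambda$, $\sigma\le\Lambda$, and
\begin{equation}\label{eqn:supported}
w_*(\zeta')\ge w_*(\zeta)+q\cdot(\xi'-\xi)-\Lambda\|\zeta'-\zeta\|^2\quad\hbox{for }\zeta'\in N,\ t'\le t.
\end{equation}

The next lemma takes the place of the Harnack inequality of \cite{Sa,Wa}. It uses the parabolic contact map of Krylov and Tso \cite{Ts}. Near the heat equation, the Jacobian of this map is at most $1+o(1)$, so no covering argument is needed.

\begin{lemma}\label{lem:compact}
Let $w_k:Q_1\to[-1,1]$ be continuous almost everywhere. Suppose that for all $\Lambda,\eta>0$ and all large $k$, every lower jet of $w_k$ or of $-w_k$ at a point of $Q_{3/4}$, which is $\Lambda$-supported on $Q_1$ and has $|q|\le\Lambda$, satisfies $\tr X\le\sigma+\eta$. Then a subsequence converges, locally uniformly in the interior of $Q_{1/2}$, to a solution of the heat equation.
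\end{lemma}

\begin{proof}
Pass to a subsequence along which the closures of the graphs converge in the Hausdorff distance. Let $\underline w\le\overline w$ be the lower and upper boundaries of the limit set.

Suppose a smooth $\phi$ touches $\underline w$ from below at an interior point of $Q_{3/4}$. We may modify $\phi$ so that the contact is strict and global on $Q_1$. The minimum points of $(w_k)_*-\phi$ converge to the contact point. The jets of $\phi$ at these points are $\Lambda$-supported, with $\Lambda$ depending only on $\phi$. So $\underline w$ is a viscosity supersolution of the heat equation, and likewise $\overline w$ is a subsolution. By comparison with smooth solutions, they are supercaloric and subcaloric, and they satisfy the mean value inequalities on heat balls \cite{Wat}. It therefore suffices to show that $\underline w=\overline w$ almost everywhere in $Q_{1/2}$.

Fix $\Lambda$ large, and then $k$ large. Let $u=(w_k)_*$ and
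\[
u_j(\zeta)=\inf_{\zeta'\in Q_1}\big\{u(\zeta')+j|\zeta-\zeta'|^2\big\},\qquad\zeta\in\R^{d+1}.
\]
These functions are semiconcave and increase to $u$ on $Q_1$. For a vertex $(a,r)\in Q_{1/2}$, put $P(\xi,t)=\Lambda(t-r)-\frac\Lambda2|\xi-a|^2$. We call $\zeta$ a contact point if $P(\zeta)=u_j(\zeta)$ and $P\le u_j$ on $\R^d\times(-\infty,t]$. Let $C_j$ be the compact set of contact points of all vertices. Since $u_j\ge-1$ everywhere and $u_j\le1$ on $Q_1$, every vertex has a contact point, and
\[
C_j\subset Q^\Lambda:=\big\{|\xi|\le\tfrac12+2\Lambda^{-1/2},\ |t|\le\tfrac14+\Lambda^{-1}\big\}.
\]

The vertex is recovered from the contact point by
\[
a=\xi+\frac{Du_j}\Lambda,\qquad r=t-\frac{u_j}\Lambda-\frac{|Du_j|^2}{2\Lambda^2}.
\]
The area formula for this map gives
\begin{equation}\label{eqn:ABP}
|Q_{1/2}|\le\int_{C_j}\det\Big(I+\frac{D^2u_j}\Lambda\Big)\Big(1-\frac{\partial_tu_j}\Lambda\Big).
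\end{equation}
To justify \eqref{eqn:ABP}, apply it first to mollifications of $u_j$. On their contact sets the integrands are nonnegative and uniformly bounded, by semiconcavity. The derivatives converge almost everywhere, and limits of contact points belong to $C_j$. Fatou's lemma then applies.

At almost every $\zeta\in C_j$, the function $u_j$ has a jet $(q,\sigma,X)$ with $|q|\le\Lambda$, $\sigma\le\Lambda$ and $X\ge-\Lambda I$. This is also a lower jet of $u$ at a point realizing the infimum in $u_j(\zeta)$, and it satisfies \eqref{eqn:supported} on $Q_1$. For large $j$, that point lies in $Q_{3/4}$.

Truncate the eigenvalues of $X$ from above at $(d+2)\Lambda$. The result $X'$ still gives a lower jet, so the hypothesis yields $\tr X'\le\sigma+1$. If any eigenvalue had been truncated, we would have $\tr X'\ge3\Lambda$, which is impossible. Hence $\tr X\le\sigma+1$. By the arithmetic-geometric mean inequality, the integrand in \eqref{eqn:ABP} is at most $(1+\Lambda^{-1})^{d+1}$. So $C_j$ fills $Q^\Lambda$ up to measure $O(\Lambda^{-1/2})$.

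The same is true of the set of points $\zeta$ lying in infinitely many $C_j$. At such a point, $u(\zeta')\ge u(\zeta)-2\Lambda|\zeta'-\zeta|$ for $\zeta'\in Q_1$ with $t'\le t$. Repeat the argument for $-w_k$, and discard the discontinuity points of $w_k$. We find that
\[
|w_k(\zeta')-w_k(\zeta)|\le2\Lambda|\zeta'-\zeta|\qquad\hbox{for }\zeta'\in Q_1,\ t'\le t,
\]
for all $\zeta\in Q_{1/2}$ outside a set of measure $O(\Lambda^{-1/2})$.

If $\zeta$ has this property for infinitely many $k$, then $(\overline w-\underline w)(\zeta')\le4\Lambda|\zeta'-\zeta|$ for $t'<t$. If $\zeta$ is also a Lebesgue point of $\overline w-\underline w$, this difference vanishes at $\zeta$. Letting $\Lambda\to\infty$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:eps}
Let $F(X,q,u,\zeta)$ be smooth near $0$, with $F(0)=0$ and $\partial_XF(0)$ positive definite. Let $w$ be defined near $0$ and continuous almost everywhere, with $w(0)=0$ and $w(\zeta)=o(\|\zeta\|^2)$. Suppose there is $\delta>0$, and for each small neighborhood $N$ of $0$ a number $\delta_N>0$, such that whenever $|\zeta|+|q|\le\delta_N$:
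\begin{enumerate}
\item upper jets at $\zeta$ with $|X|\le\delta$ satisfy $\sigma\le F(X,q,w^*(\zeta),\zeta)$;
\item lower jets at $\zeta$ that are $\delta$-supported on $N$ satisfy $\sigma\ge F(X,q,w_*(\zeta),\zeta)$.
\end{enumerate}
Then near $0$, $w$ is a $C^\infty$ solution of $w_t=F(D^2w,Dw,w,\zeta)$.
\end{proposition}

\begin{proof}
After a linear change of $\xi$, we may assume $\partial_XF(0)=I$. Let $P$ denote a quadratic polynomial in $\xi$ plus a linear function of $t$, which satisfies the equation at a point $\bar\zeta$. We say that $(P,r,\eps,\kappa)$ is \emph{admissible} for $(\bar\zeta,N)$ if:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt r\le\eps\le\kappa$, and $|\bar\zeta|$ and the Taylor coefficients of $P$ at $\bar\zeta$ are bounded by $\kappa$;
\item $Q_r(\bar\zeta)\subset N$ and $|\bar\zeta|+|DP(\bar\zeta)|+4r\le\delta_N$;
\item $|w-P|\le\eps r^2$ on $Q_r(\bar\zeta)$, and $|w-P|\le\eps r^2+\kappa\|\zeta-\bar\zeta\|^2$ on $N$.
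\end{enumerate}

We claim that there are $\vartheta\in(0,1/4)$, $C\ge1$ and $\kappa_0>0$, independent of $\bar\zeta$ and $N$, with the following property. If $(P,r,\eps,\kappa)$ is admissible and $\kappa\le\kappa_0$, then $(P',\vartheta r,\eps/2,\kappa+C\eps)$ is admissible for some $P'$.

The constants $\vartheta$ and $C$ will depend only on $d$. It suffices to consider a sequence of admissible data with $\kappa_k\to0$, and to find $P'$ along a subsequence. Omitting indices on the data, put
\[
w_k(\xi,t)=\frac{(w-P)(\bar\xi+r\xi,\bar t+r^2t)}{\eps r^2}.
\]

Let $(q,\sigma,X)$ be a lower jet of $w_k$ as in Lemma \ref{lem:compact}. It corresponds to the lower jet
\[
\big(DP(\zeta)+\eps rq,\ P_t+\eps\sigma,\ D^2P+\eps X\big)
\]
of $w$ at a point $\zeta\in Q_{3r/4}(\bar\zeta)$. This jet satisfies \eqref{eqn:supported} on $N$ with a constant $O((1+\Lambda)\kappa)$. For $\|\zeta'-\zeta\|<r/4$, this follows from the same property of $w_k$. For the other points it follows from the second bound in (iii). So for large $k$ the jet is $\delta$-supported on $N$, and by (ii) hypothesis (2) applies to it. Since $r\le\eps^2$, we obtain
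\[
P_t+\eps\sigma\ge P_t+\eps\tr X-o(\eps),
\]
uniformly over the jets considered. Hypothesis (1) gives the analogous inequality for $-w_k$.

By Lemma \ref{lem:compact}, a subsequence of $w_k$ converges to a caloric function bounded by $1$. Let $P_\infty$ be its Taylor polynomial at $0$, of order two in $\xi$ and one in $t$, without mixed terms. Its coefficients are bounded by a constant $C_d$, and its error on $Q_\vartheta$ is at most $C_d\vartheta^3$. Fix $\vartheta$ with $C_d\vartheta\le1/4$. Define
\[
P'=P+\eps r^2P_\infty\Big(\frac{\xi-\bar\xi}r,\frac{t-\bar t}{r^2}\Big)+\beta(t-\bar t),
\]
with $\beta$ chosen so that $P'$ satisfies the equation at $\bar\zeta$. Since $P_\infty$ is caloric, $\beta=o(\eps)$. Hence, for large $k$,
\[
|w-P'|\le\tfrac\eps2(\vartheta r)^2\ \hbox{ on }Q_{\vartheta r}(\bar\zeta),\qquad|P'-P|\le C_d'\,\eps\big(r^2+\|\zeta-\bar\zeta\|^2\big).
\]
Outside $Q_{\vartheta r}(\bar\zeta)$ we have $r\le\|\zeta-\bar\zeta\|/\vartheta$, so (iii) holds for the new data with a suitable $C$. Conditions (i) and (ii) persist because $\vartheta<1/4$ and $|DP'(\bar\zeta)-DP(\bar\zeta)|\le C_d\eps r$. This proves the claim.

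Now put $\eps_0=\kappa_0/(4C)$, and choose $N$ on which $|w|\le\eps_0\|\zeta\|^2/20$. For small $r$ and every $\bar\zeta\in Q_r$, the polynomial $P=F(0,0,0,\bar\zeta)(t-\bar t)$ makes $(P,r,\eps_0,\kappa_0/2)$ admissible. The claim can be iterated indefinitely, since the increments of $\kappa$ sum to $\kappa_0/2$.

The polynomials converge to some $P_{\bar\zeta}$ that solves the equation at $\bar\zeta$ and satisfies
\[
|w-P_{\bar\zeta}|\le C'\|\zeta-\bar\zeta\|^{2+\alpha},\qquad\vartheta^\alpha=\tfrac12,
\]
uniformly in $\bar\zeta\in Q_r$. So $w$ is a classical solution of class $C^{2+\alpha,1+\alpha/2}$ near $0$. The Schauder estimates then show that it is smooth.
\end{proof}

\begin{theorem}\label{thm:smooth}
Assume {\normalfont\ref{H0}}, {\normalfont\ref{H1}} and {\normalfont\ref{H2}}, and let $\pi$ be any time-optimal plan, with map $T$ and barrier $s$. There are open sets $\Omega_0^{\rm reg}\subset\Omega_0$ and $\Omega_1^{\rm reg}\subset\Omega_1$ such that:
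\begin{enumerate}
\item $T$ is a $C^\infty$ diffeomorphism from $\Omega_0^{\rm reg}$ onto $\Omega_1^{\rm reg}$.
\item On $\Omega_1^{\rm reg}$, the barrier is smooth, and $ds(y)$ is a nonzero multiple of the final costate of the trajectory stopping at $y$.
\item $ds=0$ almost everywhere on $\Omega_1\setminus\Omega_1^{\rm reg}$.
\end{enumerate}
Locally on the regular set, and possibly after time reversal, the level sets of the end time are the graphs of a smooth solution of the parabolic equation \eqref{eqn:MA}.
\end{theorem}

\begin{proof}
Let $z_0$ be a forward pair as in Proposition \ref{prop:fronts}, and put
\[
w(\eta,t)=v(\xi_0+\eta,\lambda_0-t)-h_0-q_0\cdot\eta+V_0t-\tfrac12X_0\eta\cdot\eta.
\]
This function is $o(|\eta|^2+|t|)$. It is continuous almost everywhere, by the expansions given by Krylov's theorem. Let $F$ be the function $V_0-\mathcal V$ of \eqref{eqn:solved}, written in the new variables. Condition \eqref{eqn:nonlocal} for $v$ is exactly \eqref{eqn:supported} for $w$, with $\Lambda=\delta$. After decreasing $\delta$, Lemmas \ref{lem:sub} and \ref{lem:super} give the two hypotheses of Proposition \ref{prop:eps}. So $v$ is a smooth solution of \eqref{eqn:MA} near $\zeta_0$. Since $v_\lambda>0$, the function $\Sigma$ is smooth near $y_0$, with $d\Sigma\ne0$.

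Let $(x,y)\in\Gamma$ be near $z_0$, and put $\lambda=\Sigma(y)$. By \eqref{eqn:partners} and the continuity of $v$, the function $b(x;\cdot,\lambda)$ touches $v(\cdot,\lambda)$ from below at $\xi$, with common value $h$. Hence
\[
c(x,y)=\Sigma(y),\qquad x=S_v(\xi,\Sigma(y)),
\]
and $d\Sigma(y)$ is a multiple of $d_yc(x,y)$. Thus $s=\Sigma$ near $y_0$, and $x$ is a smooth function of $y$. Its Jacobian does not vanish, by \eqref{eqn:jac} and \eqref{eqn:gap}. Since $z_0$ is simple, we obtain neighborhoods of $x_0$ and $y_0$ in which partners are unique, and which $T$ maps diffeomorphically onto one another.

By time reversal, almost every backward pair has such neighborhoods as well, with $d\tau$ a nonzero multiple of $p_0$. Along the graph of $T$ we have $ds=d\tau=p_1\cdot dy-p_0\cdot dx$. So $p_1$ vanishes on the tangent spaces to the level sets of $s$, and (2) holds there too.

Let $\Omega_0^{\rm reg}$ and $\Omega_1^{\rm reg}$ be the unions of all these neighborhoods. Then (1) and (2) hold, and (3) follows from Lemmas \ref{lem:diff} and \ref{lem:types}.
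\end{proof}

\section{Examples with a large critical set}\label{sec:examples}

We now take the Euclidean distance in the plane, and subscripts denote coordinates. It is convenient to translate the target by $-e_2$, so that the cost becomes
\[
c(x,y)=|y-x+e_2|
\]
and the identity map has cost $1$. Note that
\begin{equation}\label{eqn:drop}
c(x,y)\le1\quad\Longleftrightarrow\quad|y-x|^2\le2(x_2-y_2).
\end{equation}

\begin{lemma}\label{lem:strip}
Let $0<h<1/2$ and $S=\R\times[0,h]$. There is a Radon measure $\pi$ on $S\times S$, with support $\Gamma$, such that:
\begin{enumerate}
\item $\Gamma$ satisfies \eqref{eqn:ICM}, and $c\le1$ on $\Gamma$.
\item The first marginal is Lebesgue measure on $S$, and the second agrees with it on $\{|y_1|>1\}$.
\item There are points $x\in S$, with $x_1$ arbitrarily large, that have two distinct partners in $\Gamma\cup\{(x,x);\ x\in\partial S\}$.
\end{enumerate}
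\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty((-1,1)\times(0,h))$ with $\chi\ge0$, $|\partial_2\chi|\le1/2$ and $\chi(0,h/2)>0$. Let $\rho_0=1$ and $\rho_1=1+\partial_2\chi$. On each vertical segment, the monotone rearrangement of $\rho_0$ into $\rho_1$ moves mass downward, so its cost is at most $1$. On $[-L,L]\times[0,h]$ there is therefore a time-optimal plan $\pi_L$ with $c\le1$ on its support. The marginals alone give $\int(x_2-y_2)\,d\pi_L=\int\chi$.

Let $\pi$ be a vague limit as $L\to\infty$. Displacements are bounded by $1$, so $\pi$ has marginals $\rho_0$ and $\rho_1$. Thus (1) and (2) hold, and by \eqref{eqn:drop},
\begin{equation}\label{eqn:energy}
\int|y-x|^2\,d\pi<\infty.
\end{equation}
To prove (3), we study the function
\[
m(\xi)=\min\{c(x,y);\ (x,y)\in\Gamma,\ x_1=\xi\}.
\]

\emph{Step 1: $m<1$ everywhere.} Otherwise there is $z_*=(x_*,y_*)\in\Gamma$ of cost $1$, with $x_*$ at height $h/2$. Define $\Sigma$ with this base point, and put $B=S\cap\{\Sigma<1\}$ and $A=A_1$. By \eqref{eqn:ICM}, $y_*\notin B$.

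By \eqref{eqn:union}, $B$ is the trace on $S$ of the union of the open unit discs with top point in $A$. So $B=\{y\in S;\ y_2<\beta(y_1)\}$ for a function $\beta:\R\to[0,h]$, and $A\subset\{x_2\le\beta(x_1)\}$.

Let $\psi_R$ be a cutoff function of the first coordinate that equals $1$ on $[-R,R]$, vanishes outside $[-2R,2R]$, and has Lipschitz constant $1/R$. All partners of points of $B$ lie in $A$. Hence, for $R>1$,
\[
\int_B\psi_R+\int_\R\chi(\xi,\beta(\xi))\,d\xi=\int_B\psi_R\,\rho_1\le\int_A\psi_R+\frac1R\int_{\{|x_1|\le2R+1\}}|y-x|\,d\pi.
\]
The last term is $O(R^{-1/2})$, by \eqref{eqn:energy} and the Cauchy-Schwarz inequality. Since $|A\setminus B|=0$, we conclude that
\[
|B\setminus A|=0\qquad\hbox{and}\qquad\int_\R\chi(\xi,\beta(\xi))\,d\xi=0.
\]

In particular $A$ is dense in $B$. Using discs whose top points approach the graph of $\beta$, we get $\beta(\xi')\ge\beta(\xi)-|\xi'-\xi|^2$ for $|\xi'-\xi|<1$. So $\beta$ is constant. Now $x_*\in A$, while $y_*\notin B$ lies no higher than $x_*$. Thus $\beta\equiv h/2$, which contradicts $\chi(0,h/2)>0$.

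\emph{Step 2: $m(\xi)\to1$ as $\xi\to\infty$.} Let $(x,y)\in\Gamma$ have cost at most $1-\eta$, and put $o=(x+y)/2$. Then $c(x,o)=c(o,y)\le1-\eta/2$. Suppose $(x',y')\in\Gamma$ has both points within $\eta/8$ of $o$. Then
\[
\max\{c(x,y'),c(x',y)\}\le1-\tfrac38\eta<1-\tfrac14\eta\le c(x',y'),
\]
contrary to \eqref{eqn:ICM}. So every point of $S$ within $\eta/16$ of $o$ is displaced by at least $\eta/16$. By \eqref{eqn:energy}, for each $\eta>0$ this can happen only for $o$ in a bounded set.

\emph{Step 3: continuity makes $m$ constant.} Suppose that (3) fails. Then over some half strip $S\cap\{x_1\ge a\}$, the set $\Gamma$ is the graph of a continuous map $T$ that equals the identity on $\partial S$. Fix $a'>a$. By Step 1, the points realizing $m(\xi)$ for $\xi\in[a,a']$ stay at a positive distance from $\partial S$. The unit vector
\[
e(x)=\frac{T(x)-x+e_2}{|T(x)-x+e_2|}
\]
is uniformly continuous over $[a,a']$, and its second component is at least $1/2$.

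Fix $\omega\in(0,1)$. Let $\xi\ne\xi'$ in $[a,a']$ be close, and let $x$ realize $m(\xi)$. Define $x'$ by
\[
x_1'=\xi',\qquad e(x)\cdot(x-x')=\omega|\xi-\xi'|.
\]
Then $|x-x'|\le5|\xi-\xi'|$, so $x'\in S$. Taylor's formula gives
\begin{align*}
c(x,Tx')&\le c(x',Tx')-e(x')\cdot(x-x')+|x-x'|^2,\\
c(x',Tx)&\le c(x,Tx)+e(x)\cdot(x-x')+|x-x'|^2.
\end{align*}
When $|\xi-\xi'|$ is small in terms of $\omega$, the first line and the continuity of $e$ give $c(x,Tx')<c(x',Tx')$. By \eqref{eqn:ICM} and the second line,
\[
m(\xi')\le c(x',Tx')\le c(x',Tx)\le m(\xi)+2\omega|\xi-\xi'|.
\]
So $m$ is $2\omega$-Lipschitz on $[a,a']$ for every $\omega$ and $a'$. It is therefore constant on $[a,\infty)$, which contradicts Steps 1 and 2.
\end{proof}

\begin{theorem}\label{thm:counter}
Let $n\ge2$, $\eps>0$ and $\Omega_0=(0,1)^n$. There are a bounded open set $\Omega_1\subset\R^n$ of volume one and a time-optimal map $T$ for the Euclidean distance, between the uniform measures on $\Omega_0$ and $\Omega_1$, with the following property. Every open subset of $\Omega_0$ on which $T$ has a continuous representative has measure less than $\eps$.
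\end{theorem}

\begin{proof}
Let first $n=2$, with the translated cost. Choose a Cantor set $\mathcal C\subset[0,1]$ that contains $0$ and $1$, has measure greater than $\max\{1-\eps,1/2\}$, and has positive measure near each of its points. Let $I_j$ be the closures of its gaps.

Every open interval meeting $\mathcal C$ contains infinitely many $I_j$. Assigning distinct gaps to the rational open rectangles that meet $(0,1)\times\mathcal C$, we can choose $\xi_j\in(0,1)$ so that each such rectangle contains a segment $\{\xi_j\}\times I_j$.

On each strip $\R\times I_j$, place a translate of the measure of Lemma \ref{lem:strip}, with support $\Gamma_j$. By part (3) of the lemma, we can arrange that a point with two partners lies on $\{\xi_j\}\times I_j$, and that the second marginal is Lebesgue measure on $\{y_1>-2\}$. On $\R\times\mathcal C$, transport Lebesgue measure by the identity. Let $\hat\pi$ be the sum of these measures. Since the displacements in the $j$-th strip tend to zero, its support is
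\[
\hat\Gamma=\bigcup_j\Gamma_j\ \cup\ \{(x,x);\ x_2\in\mathcal C\}.
\]

We check \eqref{eqn:ICM}. A violating cycle $(x^i,y^i)$ has $c(x^i,y^{i+1})<1$, and hence $y_2^{i+1}<x_2^i$, for all $i$. The nondecreasing function $G(r)=|\mathcal C\cap[0,r]|$ satisfies $G(x^i_2)=G(y^i_2)$. It is therefore constant along the cycle, which must then lie in a single strip $\R\times I_j$. The strict inequalities exclude diagonal pairs on the top and bottom lines of that strip. So the cycle lies in $\Gamma_j$, which is impossible.

Let $\pi$ be the restriction of $\hat\pi$ to $\Omega_0\times\R^2$. Let $\Omega_1$ be the set of $y\in(-2,3)\times(0,1)$ all of whose partners in $\hat\Gamma$ lie in $\Omega_0$. It is open, because $\hat\Gamma$ is closed and displacements are bounded. By Lemma \ref{lem:single}, applied to compact pieces of $\hat\Gamma$, almost every $y\in(-2,3)\times(0,1)$ has exactly one partner. So the second marginal of $\pi$ is Lebesgue measure on $\Omega_1$, and $\pi$ is a time-optimal plan between uniform measures.

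An open subset of $\Omega_0$ that meets $(0,1)\times\mathcal C$ contains a point with two partners in $\spt\pi$. The map $T$ has no continuous representative on such a set. Every other open subset of $\Omega_0$ has measure less than $\eps$. Translating $\Omega_1$ by $e_2$ restores the Euclidean cost.

For $n>2$, take the product with the identity map on $(0,1)^{n-2}$. This leaves the left-hand side of \eqref{eqn:ICM} unchanged and can only increase the right-hand side.
\end{proof}

\begin{remark}\normalfont
Smoothness can also fail on an open set where $s$ is constant. Let $\theta:\R\to\R$ be $\frac1{10}$-Lipschitz and of class $C^1$ on no interval, and put $e(t)=(\sin\theta(t),\cos\theta(t))$. For $|x|\le1$ and $|y|\le2$, let $\phi(x)$ and $\psi(y)$ be the unique solutions $t$ of
\[
x\cdot e(t)=t\qquad\hbox{and}\qquad y\cdot e(t)=t+1.
\]
The map $T(x)=x+e(\phi(x))$ satisfies $\psi\circ T=\phi$, and it is bi-Lipschitz. It preserves area, since $\nabla\phi$ is parallel to $e$. If $|y-x|<1$, then $\psi(y)<\phi(x)$, and this implies \eqref{eqn:ICM} for the Euclidean distance. So $T$ is time-optimal between uniform measures, with $s\equiv1$, but it is of class $C^1$ on no open set.
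\end{remark}

\begin{remark}\normalfont
As in \cite{FK,DF}, no regularity of $\partial\Omega_1$ is required in Theorem \ref{thm:counter}. We do not know whether the same phenomenon occurs for smooth densities on a closed manifold. Uniqueness of time-optimal plans is neither used nor addressed in this paper.
\end{remark}

\section{Connections with classical curvature flows}\label{sec:flows}

Let $c(x,y)=|y-x|$ on $\R^n$. On $\Omega_1^{\rm reg}$ put $\mathbf n=\nabla s/|\nabla s|$, and let $\kappa_1,\dots,\kappa_{n-1}$ be the eigenvalues of $\nabla\mathbf n$ on the tangent spaces to the level sets of $s$. By Theorem \ref{thm:smooth},
\[
T^{-1}(y)=y-\epsilon\,s(y)\,\mathbf n(y),
\]
with $\epsilon=1$ near forward pairs and $\epsilon=-1$ near backward pairs. The differential of this map is triangular in a frame adapted to the level sets, with diagonal entries $1-\epsilon s\kappa_i$ and $1-\epsilon|\nabla s|$. In the forward case these entries are positive by \eqref{eqn:gap}. In the backward case they are the reciprocals of the corresponding entries for $T$. The change of variables formula now gives \eqref{eqn:flow}. It prescribes the normal speed $1/|\nabla s|$ of the front $\{s=t\}$ in terms of its position, its normal and its principal curvatures.

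We close with a formal observation. When $\rho_0$ and $\rho_1$ are the same constant and $s$ is small, the first order terms of \eqref{eqn:flow} give $|\nabla s|+s\sum_i\kappa_i=0$. For $u=-\log s$ this reads
\[
{\rm div}\Big(\frac{\nabla u}{|\nabla u|}\Big)=|\nabla u|,
\]
the level set equation for inverse mean curvature flow of Huisken and Ilmanen \cite{HI}. Moser \cite{Mo} found the same flow in the streamlines of planar $\infty$-harmonic functions, and Xu \cite{Xu} has developed that connection. Equation \eqref{eqn:flow} is its fully nonlinear counterpart for displacements of finite length.

\begin{thebibliography}{99}

\bibitem{BCS} D. Bao, S.-S. Chern and Z. Shen. \emph{An Introduction to Riemann-Finsler Geometry}. Springer, 2000.

\bibitem{BBJ} E. N. Barron, M. Bocea and R. R. Jensen. Duality for the $L^\infty$ optimal transport problem. \emph{Trans. Amer. Math. Soc.} 369, 2017.

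\bibitem{BK} V. I. Bogachev and A. V. Kolesnikov. Mass transport generated by a flow of Gauss maps. \emph{J. Funct. Anal.} 256, 2009.

\bibitem{BDK} C. Brizzi, L. De Pascale and A. Kausamo. $L^\infty$-optimal transport for a class of strictly quasiconvex cost functions. arXiv:2104.08074.

\bibitem{CC} Y. Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. \emph{Math. Programming Stud.} 30, 1987.

\bibitem{CDJ} T. Champion, L. De Pascale and P. Juutinen. The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps. \emph{SIAM J. Math. Anal.} 40, 2008.

\bibitem{DL} L. De Pascale and J. Louet. A study of the dual problem of the one-dimensional $L^\infty$-optimal transport problem with applications. \emph{J. Funct. Anal.} 276, 2019.

\bibitem{DF} G. De Philippis and A. Figalli. Partial regularity for optimal transport maps. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 121, 2015.

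\bibitem{FK} A. Figalli and Y.-H. Kim. Partial regularity of Brenier solutions of the Monge-Amp\`ere equation. \emph{Discrete Contin. Dyn. Syst.} 28, 2010.

\bibitem{GKP} N. Ghoussoub, Y.-H. Kim and A. Z. Palmer. Optimal transport with controlled dynamics and free end times. \emph{SIAM J. Control Optim.} 56, 2018. arXiv:1803.10874.

\bibitem{HI} G. Huisken and T. Ilmanen. The inverse mean curvature flow and the Riemannian Penrose inequality. \emph{J. Differential Geom.} 59, 2001.

\bibitem{Jy} H. Jylh\"a. The $L^\infty$ optimal transport: infinite cyclical monotonicity and the existence of optimal transport maps. \emph{Calc. Var. Partial Differential Equations} 52, 2015.

\bibitem{Ko} A. V. Kolesnikov. Weak regularity of Gauss mass transport. arXiv:0904.1852.

\bibitem{Kr} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.

\bibitem{Mo} R. Moser. The streamlines of $\infty$-harmonic functions obey the inverse mean curvature flow. \emph{Comm. Partial Differential Equations} 47, 2022.

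\bibitem{Ro} R. T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17, 1966.

\bibitem{Sa} O. Savin. Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations} 32, 2007.

\bibitem{Ts} K. Tso. On an Aleksandrov-Bakel'man type maximum principle for second-order parabolic equations. \emph{Comm. Partial Differential Equations} 10, 1985.

\bibitem{Wa} Y. Wang. Small perturbation solutions for parabolic equations. \emph{Indiana Univ. Math. J.} 62, 2013. arXiv:1111.5888.

\bibitem{Wat} N. A. Watson. \emph{Introduction to Heat Potential Theory}. American Mathematical Society, 2012.

\bibitem{Xu} K. Xu. Infinity-harmonic functions and inverse mean curvature flow clusters. arXiv:2607.06698.

\end{thebibliography}

\end{document}
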